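# The price of an unfalsified nominal model in robust adaptive MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust adaptive model predictive control (MPC) builds a tube around a nominal model while a polytope of unfalsified parameters shrinks. We ask what it costs to let an estimator, rather than the optimizer, choose the nominal parameter. The estimator sees only the nested parameter sets, must select a point of the current set, and must preserve recursive feasibility of homothetic tube MPC for every system with a control contraction metric. Its cost is the worst-case factor by which the bound on the parametric mismatch has to be inflated. For $p\ge2$ parameters, no center that depends on the current set alone has a finite factor. With memory, the optimal factor is $p^{3/2}$ up to logarithms, in every state dimension. If one estimator must also serve linear systems with tubes in arbitrary norms, the factor is $p^2$ up to logarithms. This second order is attained by an explicit algorithm with an explicit convex mismatch bound.

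## 1 Introduction

Robust adaptive MPC uses data to discard parameter values and thereby shrinks the tube that contains the uncertain trajectories. This tube is centered on the prediction of a nominal model. Sooner or later, the data may rule out the nominal model itself. Replacing it moves the whole tube, which can destroy feasibility. In this paper, we determine how much margin is needed to keep the nominal model consistent with the data at all times.

#### Nominal parameters in robust adaptive MPC

For linear systems, general polytopic parameter sets can be handled through explicit set inclusions [5]. Schemes that propagate a scalar tube size around a nominal trajectory are cheaper. They usually enclose the parameters in a hypercube or a ball and predict with its center [2–4]. Such an enclosure cannot exploit that some directions have been identified much better than others, so its conservatism is unbounded. The recent scheme [6] updates its estimate together with the parameter set and relies on a backup mechanism if the update causes infeasibility.

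Sasfi, Zeilinger and Köhler [1] admit general polytopes in a nonlinear scheme based on control contraction metrics (CCMs). They make the nominal parameter a decision variable that ranges over the *initial* set. The previous value thus remains available after it has been falsified, and their feasibility proof uses this. They attribute the shape restrictions of earlier schemes to fixing the nominal parameter at the center of the current set [1, Sec. 3.6]. We ask whether this difficulty is inherent, or whether a better choice of center removes it.

#### Selecting points from nested sets

The question leads to nested convex body chasing [7–11], which entered adaptive control in [13]. There, one follows shrinking convex sets along a path that is short in a given norm. The optimal competitive ratio has order $\sqrt p$ in the Euclidean norm [12] and order $p$ for general norms [11]. For a given norm, the Steiner point travels at most $p$ times the current diameter and needs no memory [10, 11].

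Tube MPC requires more. Every regressor matrix defines its own seminorm, and the tube must reflect the uncertainty that is left at every sampling time. The remaining path must therefore be short *in all these seminorms and from all times onward*. To our knowledge, the optimal constant for this requirement has not been studied.

#### Contribution

We consider rules that see only the parameter sets and select a point of the current set. All bounds are worst-case over nested sequences of polytopes.

First, we show that recursive feasibility for all systems with a CCM is equivalent to a bound on the remaining variation of the estimate (Theorem 1). Second, for $p\ge2$, no function of the current set satisfies this bound with any constant (Theorem 2). This covers the centroid, the Chebyshev center and the Steiner point, so the difficulty noted in [1] is inherent to centers.

Third, memory removes the obstruction, and we determine the optimal inflation factor up to logarithms (Theorems 3 and 4):

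| Tubes served by the rule | Lower bound | Upper bound |
|---|---|---|
| CCM tubes, any number $n\ge1$ of states | $\Omega(p^{3/2}/\sqrt{\log p})$ | $O(p^{3/2}\log^3p)$ |
| CCM tubes, $n\ge p$ | $\Omega(p^{3/2})$ | $O(p^{3/2}\log^3p)$ |
| Linear systems, tubes in all norms | $\Omega(p^2)$ | $O(p^2\log^2p)$ |

The upper bounds are independent of the number of updates and of the shapes of the polytopes. Up to logarithms, both orders exceed those of ordinary nested chasing by a factor $p$.

#### Outline

Section 2 formulates the problem, and Section 3 contains the results. Section 4 gives an example and Section 5 concludes. The proof of the $p^{3/2}$ upper bound is in the appendix.

#### Notation

The Euclidean norm is $\|\cdot\|$, and $[x]_i$ is the $i$-th entry of $x$. For a seminorm $q$ and a compact set $S$, let $q(S)=\max_{y\in S}q(y)$ and $S-S=\{y-y':y,y'\in S\}$. The width of $S$ along a unit vector $a$ is $\max_{y\in S-S}\langle a,y\rangle$. The order of quadratic forms is denoted by $\preceq$. Logarithms are natural, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

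## 2 Preliminaries

We describe the systems (Sec. 2.1), and then the MPC scheme and its conservatism (Sec. 2.2).

### 2.1 Problem setup

As in [1], consider
$$\dot x=f_{\rm w}(x,u,\theta,d)=f(x)+B(x)u+G(x,u)\theta+E(x)d,\qquad x\in\mathbb R^n,$$
with finitely many constraints $h_j(x,u)\le0$. All functions are continuously differentiable. The disturbance lies in a polytope $\mathbb D\ni0$. The constant parameter $\theta$ lies in a polytope $\Theta_0\subset\mathbb R^p$ with nonempty interior.

**Assumption 1.** For some $\epsilon_h>0$, the set $\mathbb Z^+=\{(x,u):h_j(x,u)\le\epsilon_h\ \forall j\}$ is compact. There are a smooth metric $M(x)$ with uniform positive definite lower and upper bounds, a continuous gain $K(x)$ and a rate $\rho_{\rm c}>0$ such that
$$\dot M+MA_{\rm cl}+A_{\rm cl}^\top M\preceq-2\rho_{\rm c}M,\qquad A_{\rm cl}=\partial_xf_{\rm w}+\partial_uf_{\rm w}K,$$
on $\mathbb Z^+\times\Theta_0\times\mathbb D$.

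This is the CCM condition of [1], imposed on a slightly larger set to avoid boundary cases. Let $V(x,z)$ be the Riemannian distance and $\gamma:[0,1]\to\mathbb R^n$ a minimizing geodesic from $z$ to $x$. Define
$$\gamma^{\rm u}(s)=v+\int_0^sK(\gamma)\gamma'\,{\rm d}\tilde s,\qquad\kappa(x,z,v)=\gamma^{\rm u}(1).$$
We allow measurable nominal inputs, and we assume throughout that closed loops under $\kappa$ have absolutely continuous solutions.

At time $t_k=kT_{\rm s}$, a polytope $\Theta_k\ni\theta$ is available. We do not restrict how it is obtained. A *history* is any sequence $\Theta_0\supseteq\dots\supseteq\Theta_k$ of nonempty polytopes, and $D_k=\Theta_k-\Theta_k$.

### 2.2 General approach

A *centering rule* assigns to each history a point $\bar\theta_k\in\Theta_k$. We write $\Delta_k=\bar\theta_{k+1}-\bar\theta_k$. A *mismatch bound* assigns to each history a seminorm $w_k$ on $\mathbb R^{n\times p}$.

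Let $\hat G=M^{1/2}G$, $\hat E=M^{1/2}E$ and $\bar d(z)=\max_{d\in\mathbb D}\|\hat E(z)d\|$. Denote the derivative in direction $(\xi,K(x)\xi)$ by $\partial_\xi$, and set
$$c_j=\max|\partial_\xi h_j|,\qquad L_{\mathbb D}=\max\|\partial_\xi\hat E\,d\|,\qquad L_k=\max w_k(\partial_\xi\hat G).$$
The maxima run over $(x,u)\in\mathbb Z^+$, $\xi^\top M(x)\xi\le1$ and $d\in\mathbb D$. A *$k$-tube* is a trajectory $(z,v,\delta)$ with $\delta\ge0$ and
$$\begin{aligned}
&\dot z=f_{\rm w}(z,v,\bar\theta_k,0),\qquad h_j(z,v)+c_j\delta\le0,\\
&\dot\delta\ge-(\rho_{\rm c}-L_{\mathbb D}-L_k)\delta+w_k(\hat G(z,v))+\bar d(z).
\end{aligned}\tag{1}$$

The controller is switched on at some time $t_{k_0}$, with a constant $k_0$-tube $(z_{\rm f},v_{\rm f},\delta_{\rm f})$ as its terminal ingredient. At each $t_k\ge t_{k_0}$, it selects, according to any cost, a $k$-tube on a horizon $T_{\rm f}\ge T_{\rm s}$ with
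$$V(x(t_k),z_0)\le\delta_0,\qquad V(z_{T_{\rm f}},z_{\rm f})+\delta_{T_{\rm f}}\le\delta_{\rm f}.\tag{2}$$
It applies $u=\kappa(x,z,v)$ until $t_{k+1}$.

We call $w$ *admissible* for the rule if feasibility at $t_{k_0}$ always implies feasibility at all later sampling times. This is required for all systems with $n$ states as in Section 2.1, and for all horizons, starting times, terminal tubes and histories. The bound has *inflation factor* $C$ if
$$w_k(\Gamma)\le C\operatorname{diam}(\Gamma\Theta_k)\quad\text{for all histories and all }\Gamma\in\mathbb R^{n\times p}.\tag{3}$$
For comparison, the exact mismatch $\max_{\theta\in\Theta_k}\|\Gamma(\theta-\bar\theta_k)\|$ lies between half this diameter and the full diameter.

## 3 Re-centering in general polytopes

We first reduce admissibility to a geometric property (Sec. 3.1). We then rule out memoryless centers (Sec. 3.2), construct rules with memory (Sec. 3.3), prove matching lower bounds (Sec. 3.4) and discuss the results (Sec. 3.5).

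### 3.1 Recursive feasibility

**Theorem 1.** *A mismatch bound is admissible if and only if, for all histories and all $\Gamma$,*
$$w_{k+1}(\Gamma)+\|\Gamma\Delta_k\|\le w_k(\Gamma).\tag{4}$$
*In this case, an initially feasible closed loop satisfies the constraints. A centering rule has an admissible mismatch bound with inflation factor $C$ if and only if*
$$\sum_{l\ge k}q(\Delta_l)\le C\,q(D_k)\quad\text{for all nested sequences and all }k\tag{5}$$
*holds for every seminorm $q=\|\Gamma\cdot\|$ with $\Gamma\in\mathbb R^{n\times p}$.*

Condition (4) parallels [3, Eq. (16c)], and Part I adapts the nested-tube argument of [2, 3] to CCMs.

**Proof.** **Part I: Sufficiency.** For $l\ge k$, condition (4) gives
$$w_l(\Gamma)+\|\Gamma(\bar\theta_l-\bar\theta_k)\|\le w_k(\Gamma),\qquad L_l\le L_k.$$
The continuation $\Theta_{k+1}=\{\theta\}$ also gives $\|\Gamma(\theta-\bar\theta_k)\|\le w_k(\Gamma)$ for all $\theta\in\Theta_k$.

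Let $(z,v,\delta)$ be a $k$-tube. Let $\dot z'=f_{\rm w}(z',v',\theta',d)$ with $v'=\kappa(z',z,v)$ and $\theta'\in\Theta_0$, and put $r=V(z',z)$. Integration along the geodesic shows that $h_j(\gamma,\gamma^{\rm u})\le h_j(z,v)+c_jr$ as long as $(\gamma,\gamma^{\rm u})$ stays in $\mathbb Z^+$. Hence, this curve lies in $\mathbb Z^+$ whenever $c_j(r-\delta)<\epsilon_h$ for all $j$. At almost all such times,
$$\dot r\le-\rho_{\rm c}r+\|\hat G(z,v)(\theta'-\bar\theta_k)+\hat E(z)d\|.\tag{6}$$
To see this, move the geodesic with velocity $f_{\rm w}(\gamma,\gamma^{\rm u},\theta',d)$. By Assumption 1, its length decreases at least at rate $\rho_{\rm c}$. One endpoint has velocity $\dot z'$. The velocity of the other differs from $\dot z$ by a vector whose Riemannian length is the last term in (6).

For the true system, (1) and (6) yield $r\le\delta$ by comparison, and constraint satisfaction follows.

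Next, take $\theta'=\bar\theta_l$ and $d=0$. Let $\delta'\ge0$ satisfy the last line of (1) with equality, for the index $l$ and along $(z',v')$. Integration along the geodesic gives
$$w_l(\hat G(z',v'))+\bar d(z')\le w_l(\hat G(z,v))+\bar d(z)+(L_l+L_{\mathbb D})r.$$
Together with (6), this implies
$$\tfrac{\rm d}{{\rm d}t}(r+\delta'-\delta)\le-(\rho_{\rm c}-L_{\mathbb D}-L_k)(r+\delta'-\delta).$$
So if $r+\delta'\le\delta$ holds initially, it continues to hold, and $(z',v',\delta')$ is an $l$-tube. We say that it is nested in the $k$-tube.

Now extend the solution at $t_k$ by $T_{\rm s}$, using a $k$-tube nested in the terminal tube. Starting from $(z_{T_{\rm s}},\delta_{T_{\rm s}})$, nest a $(k+1)$-tube in this extension. It satisfies (2) at $t_{k+1}$ by the triangle inequality.

**Part II: Necessity.** Suppose that (4) fails for some history and some $\Gamma$. Choose a unit vector $a$ with $a^\top\Gamma\Delta_k=\|\Gamma\Delta_k\|$. Consider $\dot x=-x+\Gamma(\theta-\bar\theta_k)$ with $\theta\in\Theta_{k+1}$, $M=I$, $K=0$ and $\rho_{\rm c}=1$. Impose $a^\top x\le w_k(\Gamma)$ and a large box constraint.

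The constant trajectory $(0,0,w_k(\Gamma))$ is a $k$-tube. With this terminal tube, $k_0=k$ and $x(t_k)=0$, the problem is feasible for every horizon. Along any candidate at $t_{k+1}$, the quantity $\psi=a^\top z+\delta$ satisfies
$$\psi_0\ge a^\top x(t_{k+1}),\qquad\dot\psi\ge-\psi+\|\Gamma\Delta_k\|+w_{k+1}(\Gamma).$$
For a long horizon, $\psi$ exceeds $w_k(\Gamma)$, which violates the tightened constraint.

**Part III.** Summing (4) and using (3) gives (5). Conversely, let $w_k(\Gamma)$ be the supremum of $\sum_{l\ge k}\|\Gamma\Delta_l\|$ over all continuations of the history. Under (5), this is a seminorm that satisfies (3) and (4). $\square$

**Remark 1.** Consider linear systems with a linear feedback that is contractive in an arbitrary norm $\|\cdot\|_X$, such as a polytopic norm (cf. [2]). The same proof, with straight lines as geodesics, gives Theorem 1 with $q=\|\Gamma\cdot\|_X$. A rule therefore serves all such tubes with factor $C$ exactly when (5) holds for all seminorms.

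### 3.2 Centers without memory

**Theorem 2.** *Let $p\ge2$ and $n\ge1$. No centering rule of the form $\bar\theta_k=\chi(\Theta_k)$ has an admissible mismatch bound with a finite inflation factor.*

We symmetrize the rule, as in the optimality proofs for the Steiner point [10, 14]. Here, the symmetries include shears and unequal scalings. They force the center of a kite to bisect both of its diagonals.

**Proof.** Suppose otherwise. By Theorem 1, (5) holds with some $C$ for all $q=|g^\top\cdot|$. Assume without loss of generality that $0$ is an interior point of $\Theta_0$.

Let $\mathcal S$ be the set of maps that select a point from every two-dimensional convex polygon and satisfy (5), with this $C$, for all finite nested chains and all $g\in\mathbb R^2$. This set is convex and compact under pointwise convergence. It is nonempty: take the first two coordinates of $\tau^{-1}\chi(\tau(P\times[0,1]^{p-2}))$ and pass to a cluster point as $\tau\to0$.

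The invertible affine maps $\phi(x,y)=(a_1x+b_1,\ a_2y+a_3x+b_2)$ form a solvable group. It acts continuously and affinely on $\mathcal S$ by $\chi\mapsto\phi\circ\chi\circ\phi^{-1}$. Such an action on a compact convex set has a fixed point [15]. Hence, some $\chi\in\mathcal S$ satisfies $\chi(\phi P)=\phi(\chi(P))$ for all $\phi$ and $P$.

Consider the kite $P=\operatorname{conv}\{(-1,0),(3,0),(0,\pm1)\}$. Reflection gives $\chi(P)=(\alpha,0)$. Fix strictly decreasing numbers $r_j\in(1/2,1]$, and define
$$\phi_j(x,y)=\big((-1)^jr_j(x-1),\ b_jy\big),\qquad\psi_j(x,y)=\big(b_jx,\ r_j(y+(-1)^jx/3)\big).$$
As $b_{j+1}\to0$, the set $\phi_{j+1}P$ collapses to $[-2r_{j+1},2r_{j+1}]\times\{0\}$, which lies in the interior of $\phi_jP$. Likewise, $\psi_{j+1}P$ collapses to $\{0\}\times[-r_{j+1},r_{j+1}]$, which lies in the interior of $\psi_jP$. Both sequences are therefore nested if $b_j>0$ decreases quickly enough.

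Along the first sequence, the first coordinate of the center is $(-1)^jr_j(\alpha-1)$. Finite variation forces $\alpha=1$. Along the second, the second coordinate is $(-1)^jr_j\alpha/3$, which forces $\alpha=0$. This is a contradiction. $\square$

### 3.3 Centering with memory

We use three classical facts.

- **(F1)** John's theorem: for a symmetric convex body $Y$ of dimension at most $p$, there is an inner product whose unit ball satisfies $\mathbb B\subseteq Y\subseteq\sqrt p\,\mathbb B$.
- **(F2)** Grünbaum's inequality: a log-concave probability density gives mass at least $1/e$ to every closed half-space containing its mean [16].
- **(F3)** If an $m$-dimensional convex body has a chord of length $\eta$, its volume is at least $\eta/m$ times that of its orthogonal projection along the chord.

The following rule is the recursion of Argue et al. [9], with every call normalized by its own initial set. Our analysis controls all unfinished calls at once. Set
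$$\Lambda=12\log(ep),\qquad F=2\Lambda p,\qquad\epsilon=\frac1{32p^2},\qquad\eta=\frac\epsilon{\sqrt p},$$
so that $\epsilon F\le1$. The memory is a stack of *nodes*, each a child of the preceding one.

**Algorithm 1 (Centering rule).**

*Opening a node on a polytope $X_0$.* Store its affine hull $A$, the direction space $U$ of $A$, the body $Y=X_0-X_0$ and the inner product (F1) for $Y$. Set $N=\{0\}$ and $\nu=\infty$. At time $k$, the *current set* of the node is $X=\Theta_k\cap A$. If $X_0$ is a point, this point is the estimate. Otherwise, the node spawns.

*Spawning.*
1. While $X$ has width less than $\eta$ along some unit vector $a\in U$ with $a\perp N$, replace $N$ by $N+\operatorname{span}(a)$.
2. Set $m=\dim U-\dim N$ and $\nu\leftarrow\min\{\nu-1,\Lambda m\}$.
3. Let $\pi$ be the orthogonal projection along $N$, and let $\chi$ be the centroid of $P=\pi X$. Open a child on $X\cap\pi^{-1}(\chi)$.

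*Operation.* Open the root on $\Theta_0$. At each update, remove all nodes whose current set is empty. If a node was removed, the last surviving node spawns.

Ties are broken in a fixed way. A new node has all widths at least $1$, so its first child is a point and each update terminates. A child spawned with $m=0$ is removed only together with its parent. By Step 1, every child satisfies
$$Y_{\rm child}\subseteq\sqrt p\,\eta\mathbb B\subseteq\epsilon Y.\tag{7}$$

**Lemma 1.** *After a spawn with a given value of $m$, a node spawns at most $\Lambda m$ more times. In particular, $\nu\ge0$.*

**Proof.** At each spawn, let $\Phi=m+3\log(m!\operatorname{vol}_m(P)/\eta^m)$, where a point has volume $1$. All widths of $P$ are at least $\eta$, so $P-P$ contains a ball of radius $\eta$. Thus, $P$ and its projections have chords of length $\eta$ in every direction. By (F3), the logarithmic term does not increase under projection, and $\Phi\ge0$.

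If $m$ decreases at the next spawn, the new $P$ lies in a projection of the old one, so $\Phi$ drops by at least $1$. Otherwise, the new $P$ misses the old centroid, and (F2) gives a drop of at least $-3\log(1-1/e)>1$. Finally, $\operatorname{vol}_m(P)\le p^{m/2}$ implies $\Phi\le m(1+3\log(32p^4))\le\Lambda m$. $\square$

For a seminorm $q$, define the following sum over the nodes of positive dimension in the stack at time $k$:
$$\mathcal W_k(q)=\sum\nu\,\Big[q(X-X)+F\,q\big(\epsilon Y\cap(X-X)\big)\Big].\tag{8}$$

**Theorem 3.**

*(a) Algorithm 1 satisfies (5) for all seminorms with $C=\Lambda p(1+2\Lambda p)$. The mismatch bound $w_k(\Gamma)=\mathcal W_k(\|\Gamma\cdot\|)$ is admissible and has this inflation factor.*

*(b) There is a centering rule that has, for every $n$, an admissible mismatch bound with inflation factor $O(p^{3/2}\log^3(ep))$.*

**Proof.** Part (b) is proved in the appendix. For (a), we show
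$$\mathcal W_{k+1}(q)+q(\Delta_k)\le\mathcal W_k(q).\tag{9}$$
The brackets in (8) never increase, and removed nodes have nonnegative terms. This settles updates without a spawn, where $\Delta_k=0$.

If the last survivor spawns, its counter $\nu$ drops by at least $1$. Its term thus drops by at least its old bracket. The first summand of that bracket bounds $q(\Delta_k)$, since both estimates lie in the old set $X$. The new child contributes at most
$$\Lambda p(1+\epsilon F)\,q(Y_{\rm child})\le F\,q(Y_{\rm child}).$$
By (7) and $Y_{\rm child}\subseteq X-X$, the second summand bounds this contribution. This proves (9).

A child has dimension at most $\dim U-m$. The values of $m$ along the stack therefore sum to at most $p$, and
$$\sum\nu\le\Lambda p.\tag{10}$$
Hence, $\mathcal W_k(q)\le\Lambda p(1+F)\,q(D_k)$. Summing (9) and applying Theorem 1 proves (a). $\square$

### 3.4 Lower bounds

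**Theorem 4.** *Let $p\ge4$ and $J=\lfloor p/4\rfloor$. Suppose that a centering rule satisfies (5).*

*(a) If it does so for all seminorms, then $C\ge Jp/16$.*

*(b) If it does so for all $\|\Gamma\cdot\|$ with $\Gamma\in\mathbb R^{p\times p}$, then $C\ge J\sqrt{p/2}/8$.*

*(c) If it does so for all $|g^\top\cdot|$, then $C=\Omega(p^{3/2}/\sqrt{\log p})$.*

The idea is to replay one game $J$ times at the same scale. Its cuts are conditional on a separate parameter, so that learning this parameter later cancels them. The rule can evade the cuts by moving that parameter, but only finitely often. The games themselves are variants of the cube and Hadamard examples in [7, 10].

**Proof.** Write $\theta=(y_1,\dots,y_J,\zeta)$ with $y_j\in\mathbb R^2$ and $\zeta\in\mathbb R^\ell$, where $\ell\le p-2J$. Any remaining coordinates stay in fixed intervals.

Let $S\subseteq[-1,1]^\ell$ be a full-dimensional polytope with the following *sign strategy*. Given signs $s_1,\dots,s_\ell$ one at a time, it answers with signs $e_1,\dots,e_\ell$. Every vector $(e_1,\dots,e_i,0,\dots,0)$ lies in $S$, and $e_i=s_i$ for at least $b$ indices.

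A *product* is a set $T_1\times\dots\times T_J\times S'$, where the $T_j$ are triangles and $S'$ is a positively scaled translate of $S$. Choose a product $\Theta_1\subseteq\Theta_0$. A step is *large for $S'$* if the estimate of $\zeta$ moves by at least $1/4$ in the maximum norm, in coordinates normalized so that $S'=S$.

**Part I.** We prove the following claim by induction on $j$. Every history that ends with a product has an extension with three properties:

- it keeps $T_{j+1},\dots,T_J$ as unchanged factors;
- it ends with a product, whose last factor we call $S'$;
- it contains a product $\Theta_k$ with last factor $S'$, after which at least $jb$ steps are large for $S'$.

The case $j=0$ is trivial. For $j\ge1$, put $\tau=1/48$ and make the following *attempt*.

Apply the claim for $j-1$ and normalize $S'=S$. Let $\sigma$ be a barycentric coordinate of $T_j$ that is at most $1/3$ at the current estimate. For $i=1,\dots,\ell$, choose $s_i$ such that $s_i[\zeta]_i\le0$ at the current estimate, obtain $e_i$, and intersect the parameter set with
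$$e_i[\zeta]_i\ge1-2\tau-2\sigma(y_j).\tag{11}$$

If the new estimate has $\sigma>1/3+\tau$, the attempt fails. In that case, pass to the product with the same triangles and last factor $(1-\tau)(e_1,\dots,e_i,0,\dots,0)+\tau S$. It satisfies all cuts made so far. Then start a new attempt.

Each failure moves one of the three barycentric coordinates of $T_j$ by more than $\tau$. Each of them has range $1$ on the unchanged triangle $T_j$. By (5), at most $3C/\tau$ attempts fail.

In an attempt that does not fail, (11) forces $e_i[\zeta]_i\ge1/3-4\tau=1/4$ at the new estimate. The step is thus large whenever $e_i=s_i$. After the $\ell$ cuts, replace $T_j$ by the triangle $T_j\cap\{\sigma\ge1-\tau\}$. There, the right-hand side of (11) is at most $-1$, so all $\ell$ cuts are redundant. We have a product with the same last factor and $b$ more large steps, which proves the claim.

For $j=J$, we obtain a set $\Theta_k$ with last factor $S$, in normalized coordinates, such that the $\zeta$-components of the later steps satisfy
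$$\sum_{l\ge k}\|\Delta_l^\zeta\|_\infty\ge Jb/4.\tag{12}$$

**Part II.** For (a) and (b), take $\ell=b=p-2J\ge p/2$, $S=[-1,1]^\ell$ and $e_i=s_i$. The diameter of $S$ is $2$ in the maximum norm and $2\sqrt\ell$ in the Euclidean norm. Both bounds follow from (5) and (12).

For (c), let $\ell$ be the largest power of two not exceeding $p-2J$. Let $\mathsf H$ be an $\ell\times\ell$ Hadamard matrix, and set
$$R=\sqrt{2\ell\log(2\ell+2)},\qquad S=\{\zeta\in[-1,1]^\ell:\|\mathsf H\zeta\|_\infty\le R\}.$$
We use Spencer's balancing strategy [17]. Let $a_i\in\{\pm1\}^{\ell+1}$ be the $i$-th column of $\mathsf H$ followed by $s_i$. With $\lambda=R/\ell$, choose $e_i$ to minimize
$$\sum_t\cosh\big(\lambda[e_1a_1+\dots+e_ia_i]_t\big).$$
Averaging over the two signs shows that this sum grows by a factor of at most $\cosh\lambda\le e^{\lambda^2/2}$ per step. All entries of all partial sums are therefore bounded in modulus by $\log(2\ell+2)/\lambda+\lambda\ell/2=R$. This is a sign strategy for $S$ with $b\ge(\ell-R)/2$.

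Since $\mathsf H^\top\mathsf H=\ell I$, we have $\|\zeta\|_\infty\le\|\mathsf H\zeta\|_1/\ell$. Applying (5) to each row of $\mathsf H$ bounds the left-hand side of (12) by $2RC$. Thus, $C\ge J(\ell-R)/(16R)$, and $\ell>p/4$ gives (c). $\square$

### 3.5 Discussion

*Optimized versus estimated nominal parameters:* The scheme in [1] needs no inflation, but its nominal model may remain falsified. Theorems 3 and 4 quantify the alternative of a system-independent, unfalsified estimate. By (5), such an estimate converges to a point of $\bigcap_k\Theta_k$. By (3), the parametric part of the tube dynamics vanishes for every regressor whose uncertainty vanishes, even if other directions are never identified.

*Convexity:* Suppose that the dynamics are affine in $(x,u)$, that $M$, $K$ and $E$ are constant, and that the $h_j$ are convex. Then (1), (2) and (8) define a convex feasible set. Optimizing over $\bar\theta$ would in general introduce bilinear terms.

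*Limitations:* The lower bounds concern rules that serve all systems and histories and stay in $\Theta_k$. A design for one particular system may do better. The constants in Theorem 3 are large, and inflation reduces the set of initially feasible states. Part (b) is an existence result, whose mismatch bound is the supremum from the proof of Theorem 1. We make no claim about running time or closed-loop stability.

## 4 Illustrative example

The following example, in the spirit of [8], can be checked by hand. Let
$$\Theta_k=\operatorname{conv}\{(\pm r_k,0),\ ((-1)^kr_k,b_k)\},\qquad r_k=\frac{1+2^{-k}}2,\qquad b_{k+1}=2^{-k-3}b_k,\quad b_0=1.$$
These triangles are nested. The second parameter is identified, while the first is not.

An enclosing square or disc has radius at least $1/2$. Its mismatch bound for $\Gamma=(0,1)$ stays at least $1/2$, although $\operatorname{diam}(\Gamma\Theta_k)=b_k\to0$.

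The centroid $((-1)^kr_k/3,\,b_k/3)$ is falsified at every update, and its first coordinate moves by more than $1/3$ each time. By (4), no finite value of $w_0((1,0))$ is admissible.

In Algorithm 1, the root uses the inner product in which $\Theta_0$ is equilateral with height $1$. It follows the centroid for $k\le2$. At $k=3$, the height $b_3=2^{-12}$ is below $\eta=2^{-7.5}$, and the root may add the unit normal $(1,1)$ of the base to $N$. All later estimates then lie on the line $[\theta]_1-[\theta]_2=-2^{-13}$, which meets every $\Theta_k$. The first coordinate stays within $2^{-13}$ of zero, while the second converges to its true value.

## 5 Conclusion

We determined the worst-case cost of selecting an unfalsified nominal parameter from nested polytopes without knowledge of the system. For $p\ge2$, no function of the current set has a finite cost. With memory, the cost is $p^{3/2}$ for CCM tubes and $p^2$ for tubes in arbitrary norms, both up to logarithms. The exact logarithmic factors and rules with practical constants remain open.

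## Appendix: Proof of Theorem 3(b)

Up to logarithms, Algorithm 1 makes $p^2$ significant steps after any time $k$. We modify it so that their squared lengths sum to about $p\,q(D_k)^2$ for every $q=\|\Gamma\cdot\|$. The Cauchy–Schwarz inequality then gives the order $p^{3/2}$. The construction uses weighted centroids as in [10], the log-determinant regularizer from online learning, and a transfer of weights similar to [19].

It suffices to prove (5) for sets with nonempty interior. For general sets, apply the rule to $\Theta_k+[-1/i,1/i]^p$ and let $i\to\infty$ along a fixed free ultrafilter. This preserves causality, membership in $\Theta_k$ and the bound on every finite partial sum.

We now set $\epsilon=\epsilon_0/p^2$ and $\eta=\epsilon/\sqrt p$, where $\epsilon_0$ is a sufficiently small absolute constant.

### A.1 Weighted centroids

Within a node, place the origin in $X_0$, so that $X\subseteq Y$. Let $\pi$ be the orthogonal projection onto an affine subspace $A'$, initially $A'=A$. Whenever a vector $a$ is added to $N$, intersect $A'$ with a hyperplane normal to $a$ that meets $X$. Then $\pi x-x\in\epsilon\mathbb B$ on $X$, and $P=\pi X\subseteq2Y$.

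We make two changes to Algorithm 1.

1. Each node carries a positive semidefinite quadratic form $Q$ on $U$, which is nondecreasing over time. For $m\ge1$, let $\bar m$ be the smallest power of two with $\bar m\ge m$. The point $\chi$ is now the mean of the probability measure $\mu$ on $P$ with density proportional to $e^{-\bar mQ}$.
2. Call $\chi$ *deep* in a convex set $P'$ if $\chi+\epsilon(P'-P')\subseteq P'$. At each update, go through the stack from the root. At the first node whose $\chi$ is not deep in its current $\pi X$, remove all descendants and spawn.

**Lemma 2.** *Number the spawns of a node by $i$, and let $\Delta^{(i)}$ be the step of the estimate at spawn $i+1$. As long as the forms $Q_i$ used at the spawns satisfy $Q_i\le2$ on $Y$:*

*(i) $\chi_i$ is deep in $P_i$;*

*(ii) Lemma 1 holds with some $\Lambda=O(\log(p/\epsilon))$;*

*(iii) $\sum_iQ_i(\Delta^{(i)})\le\Xi$, where $1\le\Xi=O(\log^2(ep))$.*

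**Proof.** If two points of $2Y$ differ by an element of $O(\epsilon)Y$, their values of $\bar mQ_i$ differ by $O(p\epsilon)$. We use this repeatedly.

**Part I: Cuts.** Suppose that $\chi_i$ is not deep in a compact convex set $P'\subseteq P_i$. Then some linear functional $a$ satisfies
$$\max_{P'}a-\epsilon\big(\max_{P'}a-\min_{P'}a\big)<a(\chi_i).$$
Contract $P'$ by the factor $1-\epsilon$ about a minimizer of $a$. The image lies in $P_i\cap\{a<a(\chi_i)\}$, and its mass is at least $e^{-O(p\epsilon)}\mu_i(P')$. By (F2),
$$\mu_i(P')\le(1-1/e)\,e^{O(p\epsilon)}\le2/3.\tag{13}$$
Since $\mu_i(P_i)=1$, this proves (i).

**Part II: Counting.** A *stage* consists of the spawns with $m\ge1$ and a common value of $\bar m$. The centroid $b$ of an $m$-dimensional convex body $P$ satisfies $b-P\subseteq m(P-b)$, so $P-b\supseteq(P-P)/(m+1)$. Hence, $P_i$ contains a ball of radius $\eta/(p+1)$ about its centroid $b$. It therefore contains every cube in $A'$ with vertex $b$ and side $r=\eta/(2p^2)$. Define
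$$\Phi_i=\log\Big((\epsilon r)^{-m_i}\int_{P_i}e^{-\bar mQ_i}\Big).$$
The integral lies between $r^{m_i}e^{-8\bar m}$ and $p^{m_i/2}$, so $|\Phi_i|=O(\bar m\log(p/\epsilon))$.

Consider consecutive spawns in one stage, and let $j=m_i-m_{i+1}\ge0$. Choose a measurable right inverse $\iota:P_{i+1}\to\pi_iX_{i+1}$ of $\pi_{i+1}$. It moves points by at most $\epsilon$. Let $y$ range over a cube $[0,r]^j$ in the newly added directions, and consider
$$(x,y)\mapsto(1-\epsilon)\iota(x)+\epsilon(b+y).$$
This map sends $P_{i+1}\times[0,r]^j$ injectively into $P_i$ and displaces $x$ by an element of $5\epsilon Y$. By Fubini's theorem, it multiplies volume by $(1-\epsilon)^{m_{i+1}}\epsilon^j$.

Let $\tilde\mu$ be the image of the product of $\mu_{i+1}$ and the uniform measure on the cube. Since $Q_{i+1}\succeq Q_i$,
$$\log\frac{{\rm d}\tilde\mu}{{\rm d}\mu_i}\le\Phi_i-\Phi_{i+1}+O(p\epsilon).\tag{14}$$
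In particular, $\Phi_{i+1}\le\Phi_i+O(p\epsilon)$. If $j=0$, then (13) gives $\Phi_{i+1}\le\Phi_i-\log(3/2)$. The case $j>0$ occurs at most $\bar m$ times in a stage. So a stage has $O(\bar m\log(p/\epsilon))$ spawns. Summing over powers of two, and adding a possible final spawn with $m=0$, proves (ii).

**Part III: Movement.** Let $\omega$ be the mean of $\tilde\mu$ minus $\chi_i$. Put $a(x)=2\bar mQ_i(\omega,x-\chi_i)$, where $Q_i(\cdot,\cdot)$ is the associated bilinear form.

The Brascamp–Lieb inequality [18] states that a density $e^{-\varphi}$ on a convex set with $\nabla^2\varphi\succeq H\succ0$ has covariance at most $H^{-1}$. Thus, $a$ has variance at most $2\bar mQ_i(\omega)$ under every exponential tilt of $\mu_i$ by $a$. For singular $Q_i$, this follows by approximation. Integrating twice gives $\log\int e^a\,{\rm d}\mu_i\le\bar mQ_i(\omega)$. By Jensen's inequality,
$$\int\log\frac{{\rm d}\tilde\mu}{{\rm d}\mu_i}\,{\rm d}\tilde\mu\ge\int a\,{\rm d}\tilde\mu-\log\int e^a\,{\rm d}\mu_i\ge\bar mQ_i(\omega).$$

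The estimates before and after the step lie within distance $\epsilon$ of $\chi_i$ and $\chi_{i+1}$, respectively. Hence, $\Delta^{(i)}-\omega\in7\epsilon Y$, and (14) yields
$$Q_i(\Delta^{(i)})\le2(\Phi_i-\Phi_{i+1})/\bar m+O(p\epsilon).$$
This sums to $O(\log(p/\epsilon))$ over a stage. There are $O(\log(ep))$ stages, and each step that leaves a stage contributes at most $2$. This proves (iii). $\square$

We use this $\Lambda$ from now on, again with $F=2\Lambda p$. For small $\epsilon_0$, we still have $\epsilon F\le1$. Once the hypothesis of Lemma 2 is verified, (7), (9) and (10) therefore remain valid. Applying (9) to a node and its descendants shows that
$$\sum q(\Delta_l)\le F\,q(Y),\tag{15}$$
where the sum runs over the updates that this node survives.

Depth also makes the slices comparable to the full set. Let $\theta_1,\theta_2\in X$ with $\theta_1-\theta_2\in N$. There is a point $\theta_3\in X$ with $\pi\theta_3=\chi+\epsilon(\chi-\pi\theta_1)$. Both points $(\theta_3+\epsilon\theta_{1,2})/(1+\epsilon)$ lie in the current set of the child. Its difference body thus contains $\frac\epsilon2((X-X)\cap N)$, and its direction space equals $N$. At most $p$ nodes of the stack have $m\ge1$, so every node satisfies
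$$(\epsilon/2)^p\,(D_k\cap U)\subseteq X-X.\tag{16}$$

### A.2 Learning the quadratic forms

A *learner* is created at some time $k$ for a pair of subspaces $W\subseteq W'$. Let $\mathcal H$ be the set of positive semidefinite forms on $W'$ that vanish on $W$ and are at most $1$ on $D_k\cap W'$. Put $\beta=1/(8\Xi)$. After receiving vectors $y_1,\dots,y_t\in D_k\cap W'$, the learner holds the form
$$H=\arg\max_{H\in\mathcal H}\ \Big(\beta\sum_{l\le t}H(y_l)+\log\det H\Big).\tag{17}$$
The determinant is taken on $W'/W$, and $H=0$ if $W=W'$. The *gain* of a new vector $y$ is $g=H(y)\le1$, evaluated before $H$ is updated to $H^+$.

**Lemma 3.** *Each update satisfies $H^+\preceq(1+2\beta g)H$. For every $H^\star\in\mathcal H$,*
$$\sum_lH^\star(y_l)\le4\sum_lg_l+2\dim(W'/W)/\beta.$$

**Proof.** Let $\lambda_i$ be the eigenvalues of $H^{-1}H^+$. Adding the first-order optimality conditions of $H$ and $H^+$ gives
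$$\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le\beta\big(H^+(y)-H(y)\big)\le\beta g\,(\lambda_{\max}-1).$$
Thus, $\lambda_{\max}\le1/(1-\beta g)\le1+2\beta g$. The optimal value in (17) grows by at most $\beta H^+(y)\le2\beta g$ per update.

Let $H_0$ be the initial form. Inserting $(H_0+H^\star)/2$ into the final problem shows that the total growth is at least $\frac\beta2\sum_lH^\star(y_l)-\dim(W'/W)\log2$. $\square$

*Use within a node.* When it is opened, a node receives finitely many learners with $W'\supseteq U$. They have weights $\alpha$ with $\sum\alpha\le1$, and the node sets $Q=\sum\alpha H$. After each of its spawns except the first, the node passes the step of the estimate to all its learners. Using the forms $H$ from before this update, it sets
$$Q\leftarrow Q+4\beta\sum\alpha gH,\qquad\text{and then}\qquad\alpha\leftarrow(1+\beta g)\alpha.$$
Since $(1+\beta g)(1+2\beta g)\le1+4\beta g$, Lemma 3 shows that $\sum\alpha H\preceq Q$ is preserved. Consequently, $Q_{i+1}\preceq2Q_i$, and the step $\Delta^{(i)}$ satisfies
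$$\sum\alpha g\le Q_{i+1}(\Delta^{(i)})\le2Q_i(\Delta^{(i)}).$$
Induction over the spawns, using Lemma 2(iii), now gives
$$Q\le1+8\beta\Xi=2\ \text{ on }Y,\qquad\sum\alpha\le1+2\beta\Xi\le2.\tag{18}$$
This verifies the hypothesis of Lemma 2.

*Transfer between nodes.* The root and all first children receive no learners. At an update, call a removed node a *donor* if it is the child of the last survivor, or if fewer than $2p+1$ of its removed descendants have the same dimension as itself. There are $O(p^2)$ donors. The new child of the last survivor, with direction space $U$, receives:

- all learners of donors that satisfy $W'\supseteq U$, with their weights;
- a new learner of weight $1$ for each pair $(W,W')$, where $W$ is the direction space of a removed node and $W'$ is that of a surviving node.

Since $N$ only grows, these pairs satisfy $W\subseteq U\subseteq W'$, and there are at most $(p+1)^2$ of them. All received weights are divided by a fixed number $K_0=O(p^2)$, which makes their sum at most $1$.

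A removed node that is not a donor has a descendant with the same space $U$ whose initial difference body lies in $\epsilon^{2p+1}Y$. Apply (16) at the time when this descendant was opened. At the time $l$ of the removal, we obtain
$$D_l\cap U\subseteq2^p\epsilon^{p+1}Y\subseteq\epsilon Y.\tag{19}$$

### A.3 Remaining variation

Fix $k$, a finite continuation of the history, and $q=\|\Gamma\cdot\|$. We may assume $q(D_k)=1$. Call the nodes in the stack at time $k$ *old*. Let $\mathsf b_1,\dots,\mathsf b_I$ be the children that old nodes spawn later, in chronological order. By (10), $I\le\Lambda p$. The node $\mathsf b_{i+1}$ is opened at the update that removes $\mathsf b_i$, and their direction spaces are nondecreasing.

Each nonzero step is caused by a spawn of the last survivor. Steps caused by old nodes have total length at most $I$. By (7) and (15), steps caused by proper descendants of the $\mathsf b_i$ have total length at most
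$$I(\Lambda p+1)\,\epsilon F=O(p\log^3(ep)).$$
It remains to bound the steps caused by the $\mathsf b_i$ themselves. There are at most $I\Lambda p$ of them.

Split the sequence $\mathsf b_1,\dots,\mathsf b_I$ into blocks by cutting after each removed node that was not a donor. For block $t$, let $I_t$ be its length and define two subspaces:

- $W_t$ is the direction space of the last node of block $t-1$, with $W_1=\{0\}$;
- $W_t'$ is the direction space of the parent of the last node of block $t$.

A node that is not a donor is removed together with its parent. Hence, $W_t'\subseteq W_{t+2}$ whenever block $t+2$ exists. Summing separately over even and odd $t$ gives
$$\sum_t\dim(W_t'/W_t)\le2p.\tag{20}$$

A learner for $(W_t,W_t')$ is created when block $t$ starts. For $t=1$, this holds because the removed nodes include a point. The learner is passed through the whole block and receives every step caused by its nodes. By (18), its weight satisfies $K_0^{-I_t}\prod(1+\beta g)\le2$. Therefore,
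$$\sum g=O\big(I_t\log(ep)/\beta\big).\tag{21}$$

Let $D\subseteq D_k$ be the difference body at the creation of this learner. By (19), $D\cap W_t\subseteq\epsilon D_k$. Let $\Pi$ be the orthogonal projection onto $W_t$ in the inner product (F1) for $D$. Then $\Pi D\subseteq\sqrt p\,(D\cap W_t)$, so $q(\Pi y)\le\sqrt p\,\epsilon\le1$ on $D$. The form
$$H^\star(y)=\tfrac14\|\Gamma(y-\Pi y)\|^2$$
thus belongs to the set $\mathcal H$ of this learner, and $q(y)^2\le8H^\star(y)+2p\epsilon^2$ on $D$.

Apply Lemma 3 in each block, and sum using (20) and (21). The steps caused by the $\mathsf b_i$ satisfy
$$\sum q(\Delta)^2=O\big((I\log(ep)+p)/\beta\big)+2p\epsilon^2I\Lambda p=O(p\log^4(ep)).$$
Their number is $O(p^2\log^2(ep))$. By the Cauchy–Schwarz inequality, their total length is $O(p^{3/2}\log^3(ep))$. This proves (5) for every $\Gamma$, and Theorem 1 completes the proof. $\square$
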